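\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\apls}{\alpha_{\mathrm{PLS}}}
\newcommand{\acls}{\alpha_{\mathrm{CLS}}}
\newcommand{\EOL}{\textsc{End-of-Line}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Note on the Fine-Grained Completeness of\\ Two Classes of Structured Compositional Optimization}
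\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao, Lin and Yang find approximately stationary points of $h(g(x))$ in $O(1/(\delta\epsilon^2))$ iterations when the non-convex function $h$ has an easy proximal mapping, and in $O(1/\epsilon^2)$ iterations when $h$ is a difference of simple convex functions. We ask whether these exponents can be lowered by an algorithm that reads the whole instance and pays any polynomial factor in its size. Let $\apls\le1$ be the best exponent of $T$ for solving a generic local search problem with $T$ potential values. Let $\acls\le\apls$ be the best exponent when one may solve a given PPAD instance instead. We prove that the approximate KKT points produced by the first method have time complexity $(\delta\epsilon^2)^{-\apls}$, in the worst case over families with a polynomial-time proximal mapping. We also prove that nearly $\epsilon$-critical points of a difference of two $\ell_1$ norms of affine maps have time complexity $\epsilon^{-2\acls}$. Both statements are unconditional and hold up to an arbitrarily small change of the exponent. They make the two rates optimal exactly when the corresponding constants equal one, which is open. We do not require $g$ to be globally bounded.
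\end{abstract}

\section{Introduction}
This note concerns the time needed to find approximately stationary points of
\begin{equation}\label{eq:p1}
\min_{x\in\R^d} f(x):=h(g(x)),
\end{equation}
with $g:\R^d\to\R^m$ smooth and $h$ Lipschitz, and of its difference-of-convex (DC) case
\begin{equation}\label{eq:p2}
\min_{x\in\R^d} f(x):=h_2(g_2(x))-h_1(g_1(x)).
\end{equation}
Yao, Lin and Yang \cite{YLY} obtained the iteration bounds $O(1/(\delta\epsilon^2))$ for \eqref{eq:p1} and $O(1/\epsilon^2)$ for \eqref{eq:p2}. Their premise is computational: the outer function is simple enough for a subproblem to be easy. A lower bound that hides $h$ behind an oracle leaves open what happens when $h$ is known and the subproblem really is easy. We therefore consider explicit instances of size $s$ and arbitrary algorithms with running time $K^\alpha\poly(s)$, where $K$ depends on the accuracy.

We express the best $\alpha$ through two constants $0\le\acls\le\apls\le1$, whose definition involves only Boolean circuits (Definition~\ref{def:alpha}). They measure how much faster than step by step one can finish a local search of $T$ steps. We know of no bound on either constant below $1$. We do not prove that they equal $1$, since even $\apls>0$ would imply $\mathrm P\ne\mathrm{NP}$. Our results are as follows.

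\begin{center}\small
\begin{tabular}{lllll}
\hline
Targeted solution & Instances & $K$ & Best $\alpha$ & Theorem\\
\hline
$(\delta,\epsilon)$-KKT & polynomial-time prox & $1/(\delta\epsilon^2)$ & $\apls$ & \ref{thm:kkt}\\
$(\delta,\epsilon)$-stationary & polynomial-time prox & $1/(\delta\epsilon)+1/\epsilon^2$ & in $[\acls,\apls]$ & \ref{thm:hull}\\
$(\delta,\epsilon)$-stationary & $h=\sum_ic_i|y_i|$, $g$ affine & $1/(\delta\epsilon)$ & $\acls$ & \ref{thm:hull}\\
nearly $\epsilon$-critical & $h_i=\|\cdot\|_1$, $g_i$ affine & $1/\epsilon^2$ & $\acls$ & \ref{thm:dc}\\
\hline
\end{tabular}
\end{center}

The first two rows refer to the worst family satisfying Assumption~\ref{asm:eff}. The first row treats the guarantee that the smoothing method of \cite{YLY} actually delivers. Its rate admits a polynomial improvement if and only if generic local search does. The hard instances have a linear inner map, and their proximal mapping is computable exactly in polynomial time for \emph{every} step size. The next two rows treat the weaker, convexified notion that \cite{YLY} defines. For $\delta=\epsilon$ its exponent drops from $3$ to $2$, and no further unless $\acls<1$.

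The last row shows that the exponent $2$ of the prox-linear method of \cite{YLY} is optimal for a difference of two $\ell_1$ norms of affine maps if and only if $\acls=1$. Throughout, we drop the assumption of \cite{YLY} that the inner maps are bounded on all of $\R^d$. Remark~\ref{rem:bounded} states what we obtain under it.

All the lower bounds come from one piecewise affine function. Each of its variables carries an \emph{energy}, and the energies span a range of only about $T$ when the function encodes $T$ steps of local search. Different rescalings of the variables make the least energy about $\delta\epsilon^2$, $\delta\epsilon$ or $\epsilon^2$.

\section{Related Works}

\textbf{Oracle lower bounds.} The bound $\Omega(1/\epsilon^2)$ for smooth functions is due to \cite{CDHS}. For Lipschitz functions, getting near an approximately stationary point takes exponentially many local queries \cite{KS}, and the rate $1/(\delta\epsilon^3)$ of \cite{Zhang} for Goldstein stationarity was recently matched in \cite{Kor}. Weakly convex functions are treated in \cite{LP}. These results do not constrain an algorithm that sees a formula for the objective.

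\textbf{Hardness of explicit instances.} Finding KKT points over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}, even for quadratic objectives \cite{FGHSqp}. The unconstrained smooth problem is PLS-complete \cite{HZ}. These completeness theorems concern exponentially small relative accuracy and, to our knowledge, do not determine the exponent of $1/\epsilon$ in high dimension. Testing stationarity of piecewise affine functions is also hard \cite{TS}, but that is a different task from finding a point.

\textbf{Local search and verifiable lines.} The class PLS was introduced in \cite{JPY}. Our ladders are the verifiable lines of \cite{AKV,BPR} without their uniqueness promise; see also \cite{HY}. Simulating circuits with geometrically decreasing weights goes back to \cite{Kre}, and hard local search instances in which improving moves have a large relative gain appear in \cite{SV}. Our reduction must in addition lose almost nothing in the range of the potential. As in \cite{DP,FGHS}, we pair a PLS instance with a PPAD instance. We use the latter to remove saddle points, through the recent hardness of quadratic min-max problems \cite{BCCH,APSY}.

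\textbf{Upper bounds.} The descent steps that we use are the smoothing step of \cite{YLY}, the standard proximal DC step, and an adaptation of the cutting-plane step of \cite{DDLPY}. The main work of this note lies in the lower bounds.

\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the limiting subdifferential. The minimum value of $h(v)+\|v-y\|^2/(2\mu)$ over $v$ is $h_\mu(y)$, and the set of minimizers is $\prox_{\mu h}(y)$. Boolean values are $\pm1$, with $1$ meaning true. Let
\[
\Sign_\tau(u):=\{u/|u|\}\ \text{ if }|u|>\tau,\qquad \Sign_\tau(u):=[-1,1]\ \text{ if }|u|\le\tau.
\]
For affine functions $\ell_i$ and real $\omega_i$, a \emph{$\tau$-gradient} of the expression $\sum_i\omega_i|\ell_i(X)|$ is a vector $\sum_i\omega_i\lambda_i\nabla\ell_i$ with $\lambda_i\in\Sign_\tau(\ell_i(X))$.

Consider a continuous piecewise affine function on $\R$ whose slopes at $\pm\infty$ sum to zero. If it has knots $u_l$ and slope jumps $2\omega_l$, it equals $\sum_l\omega_l|u-u_l|$ up to a constant. We always read such functions in this way, in particular $\dist(u;[a,b])$ and $|u|_C:=\min\{|u|,C\}$. When the knots are more than $2\tau$ apart, a $\tau$-derivative is the true slope, except within $\tau$ of a knot, where it lies between the two adjacent slopes.

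The \emph{exponent of a search problem with respect to $K$} is the infimum of the $\alpha\ge0$ for which some algorithm solves it in time $K^\alpha\poly(s)$ on inputs of size $s$. One may take all algorithms to be deterministic, or all to be randomized with bounded error. The second reading covers guarantees in expectation, by Markov's inequality.

\begin{definition}\label{def:alpha}
A ladder of height $T$ consists of Boolean circuits $V,S$ and a string $w_0$, with the promise that $V(0,w_0)=1$ and
\[
V(p,w)=1,\ p<T-1\quad\Longrightarrow\quad V(p+1,S(p,w))=1.
\]
A solution is a string $w$ with $V(T-1,w)=1$. We let $\apls$ be the exponent of this problem with respect to $T$. We let $\acls$ be the exponent with respect to $T$ of the following problem: given a ladder and an instance of the PPAD-complete problem \EOL{} \cite{Pap}, solve either one.
\end{definition}

A ladder is a local search problem with potential $p$. Conversely, a local maximization problem with potential in $\{0,\dots,T-1\}$ gives a ladder, in which $V(p,w)$ says that $w$ is locally optimal or has potential at least $p$. Verifiable lines are ladders that also reduce to \EOL{} \cite{AKV,BPR}. So $\acls<1$ would give a polynomial shortcut to the end of every verifiable line.

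We use the following result, after an affine change of variables.

\begin{theorem}[{\cite[Theorem 4.1]{BCCH}}]\label{thm:minmax}
The following problem is PPAD-hard. Given a quadratic polynomial $\Psi$ with polynomially bounded coefficients and $\epsilon_0=1/\poly(k)$, find $u,v\in[-1,1]^k$ such that
\[
-\partial_{u_a}\Psi(u,v)(z-u_a)\le\epsilon_0,\qquad \partial_{v_a}\Psi(u,v)(z-v_a)\le\epsilon_0\qquad\text{for all }a\le k,\ z\in[-1,1].
\]
\end{theorem}

\begin{lemma}[Normal form]\label{lem:normal}
Fix an integer $n\ge1$. From a ladder of size $s$ and height $T$ one can compute in polynomial time a CNF formula $\Gamma$ on $\{\pm1\}^N$, a map $S'$ whose coordinates are DNF formulas, and a number $T'=R^n\le T\poly(s)$ with $R\ge2$ a power of two, such that the following hold. Here $\rank(w)$ is the number written in the first $\log_2T'$ coordinates of $w$.
\begin{itemize}
\item[1.] A known string $w_0'$ of rank $0$ satisfies $\Gamma$.
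\item[2.] If $w$ satisfies $\Gamma$, so does $S'(w)$, and $\rank S'(w)=\min\{\rank(w)+1,T'-1\}$.
\item[3.] Every string of rank at least $T'/2$ that satisfies $\Gamma$ contains a solution of the ladder.
\end{itemize}
\end{lemma}
\begin{proof}
Extend the ladder by $V(p,\cdot)=V(T-1,\cdot)$ and $S(p,w)=w$ for $p\ge T-1$, and write $p$ with $b=\lceil\log_22T\rceil$ bits. Take a circuit of fan-in two that maps $(p,w)$ to $(p+1,S(p,w))$ and to all gate values of $V$ on that pair. Pad it to $2^c-1=\poly(s)$ gates, where $n$ divides $b+c$, and put $T'=2^{b+c}$.

A new string consists of $p$, a $c$-bit counter $q$, the string $w$, the gate values of $V(p,w)$, and $2^c-1$ scratch bits. Its rank is $2^cp+q$. The formula $\Gamma$ says that the gate values are correct and accepting, and that the first $q$ scratch bits are the first $q$ gate values of the padded circuit. If $q<2^c-1$, the map $S'$ fills in one more scratch bit and increments $q$. Otherwise it copies the outputs from the scratch bits and resets $q$.

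Each of these conditions, and each output bit, depends on $q$ and $O(1)$ other bits. It therefore has a CNF and a DNF of polynomial size. Making $S'$ the identity at rank $T'-1$ keeps the DNFs polynomial.
\end{proof}

The next two lemmas give the reductions in the easy direction.

\begin{lemma}\label{lem:descent}
Let $F$ be $\poly(s)$-Lipschitz and computable in polynomial time, with $F(0)-\inf F\le\poly(s)$, and let $2^{-\poly(s)}\le\varsigma\le1$. Suppose that a polynomial-time routine, given a rational $x$, either accepts $x$ or returns $x'$ with $\|x'-x\|\le\poly(s)$ and $F(x')\le F(x)-\varsigma$. Then finding an accepted point reduces to a ladder of size $\poly(s)$ and height $\poly(s)/\varsigma$.
\end{lemma}
\begin{proof}
Round $x'$ to a fixed grid, fine enough to lose at most $\varsigma/2$, and let $D$ bound the length of a rounded step. For a grid point $x$, let $V(p,x)=1$ if $x$ is accepted, or if $\|x\|\le pD$ and $F(x)\le F(0)-p\varsigma/2$. Let $S$ fix accepted points and otherwise take the rounded step. The relevant grid points have $\poly(s)$ bits. For $p>2(F(0)-\inf F)/\varsigma$, only accepted points satisfy $V$.
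\end{proof}

\begin{lemma}\label{lem:ppad}
Let $f=\sum_ic_i|g_i|$ have affine $g_i$, rational data and a given lower bound. Write $f=f_2-f_1$ by separating the positive and negative $c_i$. For $\varsigma>0$ given in binary, finding $x,x',x''$ and $\xi_1\in\partial f_1(x')$, $\xi_2\in\partial f_2(x'')$ with $\|x-x'\|,\|x-x''\|,\|\xi_1-\xi_2\|\le\varsigma$ reduces in polynomial time to \EOL.
\end{lemma}
\begin{proof}
Choose $\mu$ so small that $x'=\prox_{\mu f_1}(x)$ and $x''=\prox_{\mu f_2}(x)$ are always within $\varsigma$ of $x$. Put $\xi_1=(x-x')/\mu$, $\xi_2=(x-x'')/\mu$ and $q(x)=\xi_2-\xi_1$. The map $q$ is $(2/\mu)$-Lipschitz and is computed by convex quadratic programming \cite{KTK}.

We have $q(x)=\sum_ic_i\lambda_i\nabla g_i$, where $\lambda_i\langle\nabla g_i,x\rangle$ differs from $|g_i(x)|$ by at most $|g_i(0)|+2\varsigma\|\nabla g_i\|$. As $f$ is bounded below, $\langle q(x),x\rangle\ge-C_0$ for a computable $C_0>0$. Let $Y=(1+C_0)/\varsigma$. Approximating a fixed point of the projection of $x-q(x)$ onto $[-Y,Y]^d$ is in PPAD \cite{Pap}. A point with a small enough fixed-point residual satisfies
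\[
\langle q(x),x\rangle+Y\|q(x)\|_1=\max_{\|z\|_\infty\le Y}\langle q(x),x-z\rangle\le1.
\]
Hence $\|q(x)\|\le\varsigma$.
\end{proof}

\section{A Function that Encodes a Ladder}\label{sec:build}
Fix a constant $n$ and a ladder in the form of Lemma~\ref{lem:normal}. Fix also integers $k\ge1$ and $1/\kappa\ge1000$, both at most $\poly(s)$. From now on the degree of $\poly(s)$ may depend on $n$. Put
\[
\eta:=\frac{\kappa}{8N},\qquad \rho:=\frac{\eta}{18kNM^2},
\]
where $M=\poly(s)$ is a power of two chosen in Lemma~\ref{lem:load}. We construct
\[
\F(X)=\sum_BE_B\Phi_B(X).
\]
Each \emph{block} $B$ owns some variables, may read others, and has an \emph{energy} $E_B>0$. The energy $E_j$ of a variable $X_j$ is that of its owner.

\subsection{Gates and registers}
A \emph{gate} owns one variable $z$ and has
\[
\Phi=3\dist(z;[-1,1])-|z+3\ell|_C.
\]
It reads $l$ \emph{signals}, which are affine functions of other variables, possibly negated. The function $\ell$ is their sum plus $l-1$ for an OR gate, and their sum minus $l-1$ for an AND gate. On Boolean signals, $\ell$ is an odd integer whose sign is the correct output. We set $C=6l_{\max}+7$, where $l_{\max}$ is the largest fan-in. A gate \emph{shows} $\sigma\in\{\pm1\}$ if $|z-\sigma|\le\tau$.

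A \emph{register} owns a height $t\in\R$ and a vector $y\in\R^N$, and it reads $N$ \emph{seed} gates $z_1,\dots,z_N$. It has a list of clauses, each either permanent or \emph{guarded} by a gate. For a clause with $l$ literals $\pm y_i$ on distinct variables, let $a(y)$ be minus their sum divided by $l-\frac12$. The \emph{constraint terms} of the register are
\begin{itemize}
\item $\dist(t;[0,1])$;
\item $\dist(a(y)-t;[-5,0])$ for each permanent clause and for each of the forms $a(y)=\pm y_i$;
\item $\dist(a(y)-t-1+z;[-5,0])$ for each clause guarded by a gate $z$.
\end{itemize}
Let $\Pi$ be $(N-\frac14)|t+1|$ plus $5N$ times the sum of the constraint terms. The register has
\begin{equation}\label{eq:reg}
\Phi=\Pi-\sum_{i=1}^N\Big(\tfrac78\big|y_i+(8i-1)\rho z_i\big|_C+\tfrac18\big|y_i+(8i+1)\rho z_i\big|_C\Big).
\end{equation}
A string $w\in\{\pm1\}^N$ is \emph{admissible} if it satisfies the permanent clauses and the clauses whose guards show $1$. Informally, a register can grow only along a ray $y=tw$ with $w$ admissible, and the tiny seed tells it which ray to try.

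Let $Q$ be the largest number of constraint terms in a register. We take the largest $\tau$ with
\begin{equation}\label{eq:tau}
l_{\max}\tau\le\tfrac13,\qquad e:=4\tau(N+5NQ)\le\kappa\rho/10.
\end{equation}
Note that $\tau\le e$. A \emph{force} is a vector $\phi$ that is supported on the heights and has $\|\phi\|_\infty\le1/100$. A block $B$ is \emph{balanced} if some $\tau$-gradient $\zeta$ of $\Phi_B$ has $|\zeta_j+\phi_j|\le2\eta$ for all variables $j$ that $B$ owns.

\begin{lemma}\label{lem:gate}
A balanced gate has $|z|\le1+\tau$. If its signals differ from Boolean values by at most $1/3$ in total, it shows the correct output.
\end{lemma}
\begin{proof}
If $|z|>1+\tau$, then $|\zeta|\ge3-1$, which is impossible. Suppose that the correct output is $1$; the other case is symmetric. Then $3\ell\ge2$ and $\tau<z+3\ell<C-\tau$, so the second term contributes $-1$ to $\zeta$. The first term must contribute a positive amount, which requires $z\ge1-\tau$.
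\end{proof}

\begin{lemma}\label{lem:reg}
Consider a balanced register whose guards show Boolean values and whose seeds satisfy $|z_i|\le1+\tau$. Let $\phi$ denote the force on its height.
\begin{itemize}
\item[1.] Either $\|(t,y)\|_\infty\le11N\rho$, or the register is \emph{full}: $\|(t,y)-(1,w)\|_\infty\le\rho$ for an admissible $w$, which it \emph{holds}.
\item[2.] Suppose that the seeds show a string $\sigma$ and the register is not full. Then either it is \emph{empty}, meaning that $t<2\rho$ and $\sigma$ is not admissible, or it is \emph{stalled}, meaning that $t=(8i+v)\rho$ with $i\in\{1,\dots,N\}$, $|v|\le1+\kappa$ and
\begin{equation}\label{eq:stall}
v>-1+\kappa\ \Rightarrow\ \phi\ge-\kappa,\qquad v<1-\kappa\ \Rightarrow\ \phi\le\kappa.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $P\subset[-1,1]^N$ be defined by $a(p)\le1$ for the forms $\pm y_i$, the permanent clauses and the clauses whose guards show $1$. Then $0\in P$, and the Boolean points of $P$ are the admissible strings. Let $\mathcal K=\{(t',t'p):0\le t'\le1,\ p\in P\}$.

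Replace the guards in $\Pi$ by the values that they show. Then all constraint terms vanish on $\mathcal K$, and the part $(\zeta_0,\tilde\pi)$ of $\zeta$ that comes from $\Pi$ is a $2\tau$-gradient. Let $-\pi_i\in[-1,1]$ be the contribution of the rest of \eqref{eq:reg} to the coordinate $y_i$, and put $\tilde c=N-\frac14-\zeta_0$. Balance gives $\|\tilde\pi-\pi\|_\infty\le2\eta$ and $|\zeta_0+\phi|\le2\eta$. Hence, for all $p\in[-1,1]^N$,
\begin{equation}\label{eq:compare}
\big|(\langle\tilde\pi,p\rangle-\tilde c)-(\langle\pi,p\rangle-N+\tfrac14-\phi)\big|\le2\eta(N+1)\le\kappa/2.
\end{equation}

Let $\nu\ge0$ be the largest violation by $(t,y)$ of the inequalities $0\le t\le1$ and $a(y)\le t$ that define $\mathcal K$. For $\lambda\in\Sign_{2\tau}(u)$ we have $|u'|\ge|u|+\lambda(u'-u)-4\tau$. Summing over the terms of $\Pi$ shows that $A(t',y'):=\tilde ct'-\langle\tilde\pi,y'\rangle$ satisfies
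\[
\min_{\mathcal K}A\ge A(t,y)+5N\nu-e.
\]
Let $\bar t$ be the projection of $t$ onto $[0,1]$, and let $\bar y=\bar ty/(\bar t+2\nu)$, with $\bar y=y$ if $\nu=0$. Then $(\bar t,\bar y)\in\mathcal K$, $|\bar t-t|\le\nu$ and $\|\bar y-y\|_\infty\le2\nu$. So $A(\bar t,\bar y)\le A(t,y)+4N\nu$. It follows that $\nu\le e$ and $A(\bar t,\bar y)\le\min_{\mathcal K}A+e$. In particular, the caps in \eqref{eq:reg} are inactive.

Write $\bar y=\bar tp$ with $p\in P$, and put
\[
G=\max_P\langle\tilde\pi,\cdot\rangle-\tilde c,\qquad D=\max_P\langle\tilde\pi,\cdot\rangle-\langle\tilde\pi,p\rangle\ge0,\qquad G_\pm=\max\{\pm G,0\}.
\]
Since $A(\bar t,\bar y)=\bar t(D-G)$ and $\min_{\mathcal K}A=-G_+$, we obtain
\begin{equation}\label{eq:key}
\bar tD+\bar tG_-+(1-\bar t)G_+\le e.
\end{equation}

\emph{Case 1: $\bar t\le\rho$.} Then $\|(t,y)\|_\infty<2\rho$. If the seeds show $\sigma$, this gives $\pi=\sigma$. If $\sigma$ were admissible, \eqref{eq:compare} would give $G\ge1/5$, contrary to \eqref{eq:key}. So the register is empty.

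\emph{Case 2: $\bar t>\rho$.} Then $D+G_-\le\kappa/10$, and \eqref{eq:compare} gives $\sum_i(1-\pi_ip_i)\le1/3$. Let $w$ be the sign vector of $p$. We get $\|p-w\|_1\le1/3$ and $\pi_iw_i\ge2/3$. A string that violates one of the clauses defining $P$ is at $\ell_1$ distance at least $1/2$ from $P$, so $w$ is admissible. As $\tilde\pi_iw_i\ge1/2$, the maximum over $P$ is attained at $w$, and $D\ge\|p-w\|_1/2$. With \eqref{eq:key} and \eqref{eq:compare}, this gives
\[
\|y-tw\|_\infty\le5e,\qquad |G-(\theta-\phi)|\le\kappa/2,\quad\text{where }\theta:=\langle\pi,w\rangle-N+\tfrac14.
\]
If $t\ge10N\rho$, the seeds cannot affect the signs in \eqref{eq:reg}. Then $\pi=w$, $G\ge1/5$ and $1-\bar t\le5e$, so the register is full. Otherwise $\|(t,y)\|_\infty\le11N\rho$. This proves part 1.

In the latter situation \eqref{eq:key} gives $|G|\le\kappa/10$, so $|\theta-\phi|\le\kappa$ and $|\theta|<1/4$. Suppose that the seeds show $\sigma$. Since $7e\le\kappa\rho$, we have
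\[
\pi_iw_i=\tfrac78\lambda_i^-+\tfrac18\lambda_i^+,\qquad \lambda_i^\pm\in\Sign_\kappa\big(t/\rho+(8i\pm1)\sigma_iw_i\big).
\]
Thus $\pi_iw_i=1$ whenever $\sigma_i=w_i$. As $\theta\ne1/4$, there is a largest $i$ with $\sigma_i\ne w_i$. Put $v=t/\rho-8i$. If $v>1+\kappa$, then $\theta=1/4$. If $v<-1-\kappa$, then $\theta\le-7/4$. Hence $|v|\le1+\kappa$. All other coordinates then have $\pi_jw_j=1$, so
\[
\theta=\tfrac78\lambda_i^-+\tfrac18\lambda_i^+-\tfrac34,\qquad\lambda_i^-\in\Sign_\kappa(v+1),\quad\lambda_i^+\in\Sign_\kappa(v-1).
\]
If $v>-1+\kappa$, then $\lambda_i^-=1$ and $\theta\ge0$. If $v<1-\kappa$, then $\lambda_i^+=-1$ and $\theta\le0$. This proves \eqref{eq:stall}.
\end{proof}

Condition \eqref{eq:stall} is the approximate first-order condition for \emph{maximizing} over $v\in[-1,1]$ a function with derivative $\phi$. We will use it twice to deal with stalled registers.

\subsection{Construction and analysis}
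Write ranks in base $R$, with digits numbered $1,\dots,n$ from the most significant. For $1\le l<R$, the condition ``digit $j$ is at least $l$'' is a conjunction of at most $N$ clauses, one for each binary $1$ of $l$.

\textbf{Groups.} A group of energy $E$ has $k$ registers of energy $E$ with common clauses and seeds, followed by two layers of gates. A register supplies the signals $2t-1$, for ``full'', and $y_i+t-1$, for ``full with $w_i=1$''. The first layer has energy $E/M$. For each register and each $i$, it has an AND gate for ``this register is full with $w_i=1$, and no earlier one is full''. The second layer consists of OR gates of energy $E/M^2$. It computes the \emph{flag}, which says whether some register is full, and the \emph{output}, which is the string held by the first full register (all $-1$ if there is none).

\textbf{Cells.} For $1\le j\le n$ and $1\le l<R$, the cell $(j,l)$ of \emph{level} $j$ is a sequence of groups with energies
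\[
1,\ 2,\ 4,\ \dots,\ \mathcal E_j:=(RM^3)^{n+2-j}.
\]
The output of each group is the seed of the next. The flag and output of the cell are those of its last group. Every register in the cell has as permanent clauses $\Gamma$ and ``digit $j$ is at least $l$''. For each cell $(j',l')$ with $j'<j$, it also has the clauses ``digit $j'$ is at least $l'$'', guarded by the flag of $(j',l')$.

\textbf{The driver.} The driver has four layers of gates, with energies $RM^3,RM^2,RM,R$. The first two select the output of the lexicographically last cell whose flag is true, or $w_0'$ if there is none. They do this as in a group, with at most $nRN$ AND gates followed by $N$ OR gates. The last two layers apply $S'$. The result is the seed of the first group of every cell.

The \emph{load} on a variable is the sum, over the blocks $B$ that do not own it, of the largest possible absolute $\tau$-derivative of $E_B\Phi_B$ in that variable.

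\begin{lemma}\label{lem:load}
For a suitable $M=\poly(s)$, independent of $R$, the load on each $X_j$ is at most $\eta E_j$.
\end{lemma}
\begin{proof}
Per unit of energy, a gate loads a variable by at most $6$. A register loads a guard by at most $5N^2$ and a seed by at most $9N\rho$.

Consider a register variable, a first-layer gate of a group, or a gate in the first three layers of the driver. It is read only by $\poly(s)$ gates whose energy is smaller by a factor of at least $M$, so a large $M$ suffices.

If a group of energy $E$ is not last in its cell, its output gates have load at most $18kN\rho E=\eta E/M^2$. The last layer of the driver has load at most $9nRkN\rho\le\eta R$.

Finally, the flag and output of a cell of level $j$ have energy $\mathcal E_j/M^2=RM\mathcal E_{j+1}$, where $\mathcal E_{n+1}=RM^3$. They are read by registers of later levels, of total energy at most $2nRk\mathcal E_{j+1}$, and by at most $nRN$ gates of energy $\mathcal E_{n+1}$. Their load is at most $(10nkN^2+6nN)R\mathcal E_{j+1}$, and again a large $M$ suffices.
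\end{proof}

We now divide all energies by $\mathcal E_1=T'RM^{3n+3}$, so that the largest is $1$.

\begin{proposition}\label{prop:main}
Suppose that a $\tau$-gradient $\xi$ of $\F$ at $X$ and a force $\phi$ satisfy $|\xi_j/E_j+\phi_j|\le\eta$ for all $j$. Then every register is full, empty or stalled. Moreover, either all registers of some group are stalled, or a register of energy $1$ holds a string that contains a solution of the ladder.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:load} all blocks are balanced, so all gates have $|z|\le1+\tau$. We argue by induction on the level. If the flags of the earlier levels show Boolean values, part 1 of Lemma~\ref{lem:reg} applies to the registers of the current level. Their signals are then within $22N\rho\le1/(3k)$ of the intended values. By Lemma~\ref{lem:gate} and \eqref{eq:tau}, all gates of the level show the correct values. After the last level, the same follows for the driver. So all seeds show Boolean values, and part 2 of Lemma~\ref{lem:reg} gives the first claim.

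Let $l_j$ be the largest $l$ such that cell $(j,l)$ has a true flag, with $l_j=0$ if there is none, and let $p^*=\sum_jl_jR^{n-j}$. If $p^*=T'-1$, the last group of cell $(1,R-1)$ has a full register. Its energy is $1$ and its string has rank at least $T'/2$, as required.

Suppose that $p^*<T'-1$. The string $w$ selected by the driver satisfies $\Gamma$, and its digit $j$ is at least $l_j$ for every $j$. So $\sigma=S'(w)$ satisfies $\Gamma$ and has rank greater than $p^*$. Let $j$ be the first position at which the digit of $\sigma$ differs from $l_j$. Then $\sigma$ is admissible for the cell $(j,l_j+1)$, whose flag is false.

The first group of this cell has an admissible seed, and its last group has no full register. A group with a full register passes an admissible seed to the next group. Hence some group has an admissible seed and no full register. None of its registers is empty, so all are stalled.
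\end{proof}

Next we make a stalled group solve the problem of Theorem~\ref{thm:minmax}. After scaling $\Psi$ and $\epsilon_0$ by a polynomial factor, polarization gives
\[
\Psi(Z)=\text{const}+\sum_lb_lL_l(Z)^2,\qquad\sum_l|b_l|\le1/1200,
\]
where $Z=(u,v)$ and each $L_l$ has the form $Z_a\pm Z_{a'}$ or $Z_a\pm1$. Choose $\kappa\le\epsilon_0/4$. On $[-4,4]$, let $\varphi$ be the linear interpolant of $\min\{z^2,9\}$ on the grid $\kappa\mathbb Z$. Extend it with period $8$ to $|z|\le16N+4$, and by the constant $9$ beyond.

For each group, with energy $E$ and heights $\mathbf t\in\R^k$, add a block of energy $\rho E$ that owns new variables $u\in\R^k$ and has
\begin{equation}\label{eq:gadget}
\Phi=\sum_a\dist(u_a;[-1,1])+\sum_lb_l\,\varphi\big(L_l(u,\mathbf t/\rho)\big).
\end{equation}
Call the resulting function $\F^+$.

\begin{proposition}\label{prop:plus}
Suppose that a $\tau$-gradient $\xi$ of $\F^+$ at $X$ has $|\xi_j|\le\eta E_j$ for all $j$. Then a solution of the ladder or of the min-max problem can be computed from $X$ in polynomial time.
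\end{proposition}
\begin{proof}
Let $\psi$ be the $\tau$-gradient of the second sum in \eqref{eq:gadget} with respect to $(u,\mathbf t/\rho)$. The slopes of $\varphi$ are at most $6$ in absolute value, so $\|\psi\|_\infty\le12\sum_l|b_l|\le1/100$. The new block contributes to the height coordinates of $\xi$ exactly $E$ times the corresponding entries of $\psi$. So Proposition~\ref{prop:main} applies with these entries as the force.

Suppose that a group is stalled, with offsets $v\in\R^k$. The hypothesis on the coordinate $u_a$ gives $|u_a|\le1+\tau$, and
\[
u_a<1-\kappa\ \Rightarrow\ \psi_{u_a}\ge-\kappa,\qquad u_a>-1+\kappa\ \Rightarrow\ \psi_{u_a}\le\kappa.
\]
We have $L_l(u,\mathbf t/\rho)\equiv L_l(u,v)\pmod8$ and $|L_l(u,v)|\le2+2\kappa$. So the $\tau$-derivative of $\varphi$ there is within $2\kappa$ of $2L_l(u,v)$. If $\bar Z$ is the projection of $(u,v)$ onto the cube, then $\|\psi-\nabla\Psi(\bar Z)\|_\infty\le12\kappa\sum_l|b_l|\le\kappa$. Together with \eqref{eq:stall}, this shows that $\bar Z$ solves the min-max problem with accuracy $4\kappa$.

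It therefore suffices to test the sign vector of every register and the point $\bar Z$ of every group.
\end{proof}

\subsection{Rescaling}
There are $R\poly(s)$ blocks, and $Q$, $C$ and $1/\tau$ are at most $R\poly(s)$. A block $B$ reads only variables of energy at least $E_B/(2M^2)$. The non-convex parts $|\cdot|_C$ and $\varphi$ are bounded, and the other parts are non-negative. Write $\F$ or $\F^+$, up to a constant, as $\sum_i\omega_i|\ell_i(X)|$ with non-constant $\ell_i$. We obtain an integer
\begin{equation}\label{eq:U}
s\le U\le T^{2/n}\poly(s)
\end{equation}
with the following properties.
\begin{itemize}
\item The numbers of terms and variables, the coefficients of the $\ell_i$, and $1/\tau$ and $1/\eta$ are at most $U$ in absolute value. The function can be written down in time $U^{O(1)}$.
\item All energies lie in $[1/(TU),1]$. If $\hat E_i$ is the least energy of a variable in $\ell_i$, then $|\omega_i|\le U\hat E_i$.
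\item The value at $0$ is within $U$ of the infimum. The function is uniformly within $U$ of an explicit convex function, namely a sum of some of its positive terms plus a constant.
\end{itemize}
Here and below, exponents written $O(1)$ do not depend on $n$.

Let $r$ be a non-decreasing function with $E\le r(E)\le1$. Substitute $x_j=r(E_j)X_j$, and put $r_i=r(\hat E_i)$, $\hat g_i(x)=r_i\ell_i(X)$ and $c_i=\omega_i/r_i$. The function becomes $\sum_ic_i|\hat g_i(x)|$, with
\begin{equation}\label{eq:scaled}
\|\nabla\hat g_i\|^2\le U^3,\qquad|c_i|\le U\hat E_i/r_i\le U.
\end{equation}
Multipliers $\lambda_i\in\Sign_{\tau r_i}(\hat g_i(x))$ define a $\tau$-gradient in $X$. A derivative in $X_j$ is $r(E_j)$ times the derivative in $x_j$. So a residual of norm $\epsilon$ in $x$ meets the tolerance of Propositions~\ref{prop:main} and~\ref{prop:plus} whenever
\begin{equation}\label{eq:tol}
\epsilon\,r(E)/E\le1/U\qquad\text{for all }E\in[1/(TU),1].
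\end{equation}

\begin{remark}\label{rem:count}
Each reduction below produces an instance of size $U^{O(1)}$ with $K\le TU^{O(1)}$. By \eqref{eq:U}, an algorithm with running time $K^\alpha\cdot(\text{size})^c$ then solves the original problem in time $T^{\alpha+O(1+\alpha+c)/n}\poly(s)$. As $n$ is an arbitrary constant, $\alpha$ is at least the exponent of the original problem.
\end{remark}

\section{Outer Function with a Polynomial-Time Proximal Mapping}
We consider families of instances of \eqref{eq:p1} in which ``easy'' means polynomial time.

\begin{assumption}\label{asm:eff}
Each instance comes with rational $\delta,\epsilon\in(0,1)$ and an integer $L\ge1$. Its size $s$ is its bit length plus $d+m+L$.
\begin{itemize}
\item[1.] The maps $h$, $g$ and $\nabla g$ are $L$-Lipschitz, and $f(0)-\inf f\le L$.
\item[2.] One algorithm for the family evaluates $h$, $g$, $\nabla g$ and a point of $\prox_{\mu h}$ exactly, at all rational arguments and all rational $\mu>0$, in time polynomial in $s$ and their bit length.
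\end{itemize}
\end{assumption}

\subsection{Targeted solutions}
\begin{definition}\label{def:sol}
Let $\mathcal D(x)$ be the union of $\partial h(v)$ over all $v$ with $\|v-g(x)\|\le\delta$. We call $x$ a $(\delta,\epsilon)$-KKT point if $\|\nabla g(x)^\top\lambda\|\le\epsilon$ for some $\lambda\in\mathcal D(x)$. We call it (chain-rule) $(\delta,\epsilon)$-stationary if this holds for some $\lambda\in\conv\mathcal D(x)$.
\end{definition}

\begin{remark}
The second notion is Definition 4.5 of \cite{YLY}. The first is the one in their Remark 4.6, and it is what the proof of their Theorem 4.7 establishes, in expectation. The first is strictly stronger: for $h(y)=-|y|$ and $g(x)=x$ near $0$, the origin satisfies only the second when $\delta$ and $\epsilon$ are small.
\end{remark}

\subsection{Hard instances and complexity analysis}
Fix any rational $\gamma>0$. All lower bounds in this section hold already when $\delta$ and $\epsilon$ are powers of two with $\delta=\epsilon^\gamma$.

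\begin{theorem}\label{thm:kkt}
For every family satisfying Assumption~\ref{asm:eff}, finding a $(\delta,\epsilon)$-KKT point has exponent at most $\apls$ with respect to $K=1/(\delta\epsilon^2)$. There is such a family, with $g(x)=(x,0)$ and $h(g(0))-\inf h\le L$, for which the exponent equals $\apls$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\mu=\delta/(2L)$ and $F=h_\mu\circ g$, so that $F(0)-\inf F\le2L$. Let $v(x)$ be the computed point of $\prox_{\mu h}(g(x))$, and put
\[
\lambda(x)=(g(x)-v(x))/\mu\in\partial h(v(x)),\qquad q(x)=\nabla g(x)^\top\lambda(x).
\]
Then $\|\lambda(x)\|\le L$ and $\|v(x)-g(x)\|\le\delta/2$. Using $v(x)$ as a candidate in the definition of $h_\mu(g(x'))$ gives
\begin{equation}\label{eq:upper}
F(x')\le F(x)+\langle q(x),x'-x\rangle+\tfrac H2\|x'-x\|^2,\qquad H:=3L^3/\delta.
\end{equation}
Accept $x$ if $\|q(x)\|\le\epsilon$. Otherwise $x-q(x)/H$ lowers $F$ by at least $\epsilon^2/(2H)$. Lemma~\ref{lem:descent} gives a ladder of height $K\poly(s)$.

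\emph{The hard instance.} Take $\F$ with $k=1$ and $\kappa=1/1000$. Choose the largest permitted pair $\delta,\epsilon$ with $\epsilon\le1/(2U)$ and $\delta\epsilon^2\le1/(4TU^3)$. Then $K\le TU^{O(1)}$. Let $r(E)$ be the least power of two that is at least $\max\{E,\sqrt{\delta E}\}$. Then \eqref{eq:tol} holds.

Define the Huber function
\begin{equation}\label{eq:huber}
\mathsf H_\sigma(u)=\frac{u^2+\sigma^2-(|u|-\sigma)_+^2}{2\sigma}=\frac\sigma2+\min_{u'}\Big\{|u-u'|+\frac{u'^2}{2\sigma}\Big\}.
\end{equation}
It satisfies $0\le\mathsf H_\sigma(u)-|u|\le\sigma/2$ and $\mathsf H_\sigma'(u)\in\Sign_\sigma(u)$. Let $J=\log_2(1/\delta)$, $\sigma_j=2^j\delta$ and $\Lambda=U^6$. For $0\le j<J$ put
\[
F_j=\sum_ic_i\mathsf H_{\sigma_{ij}}(\hat g_i),\qquad\sigma_{i0}=\tau r_i,\qquad\sigma_{ij}=\max\{\tau r_i,\sigma_j\}\quad(j\ge1).
\]
Let $F_J$ be the convex function within $U$ of $\sum_ic_i|\hat g_i|$. By \eqref{eq:scaled} and $\hat E_i/r_i^2\le1/\delta$,
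\begin{equation}\label{eq:Fj}
|F_j-F_0|\le\Lambda\sigma_j\quad(j\le J),\qquad\sum_i\frac{|c_i|\,\|\nabla\hat g_i\|^2}{\sigma_{ij}}\le\frac\Lambda{\sigma_j}\quad(j<J).
\end{equation}

Let $\chi(x)$ be the minimum of the zero function and the convex \emph{pieces}
\[
\tfrac{E}{100}\big(|t-b\rho|-3\rho\big),\qquad b\in\{6,10,14,\dots,8N+2\},
\]
taken over all registers, where $E$ is the energy and $t$ is the height in the variables $X$. Define $g(x)=(x,0)$ and
\[
h(x,z)=\chi(x)+\min_{0\le j\le J}h^j(x,z),\qquad h^j(x,z)=F_j(x)+8\Lambda\sigma_j-4\Lambda(j+1)\min\{|z|,4\}.
\]
The Lipschitz constant of $h$ and the gap $h(0,0)-\inf h$ are at most $U^{O(1)}$.

\emph{The proximal mapping.} Let $(x,z)\in\prox_{\mu h}(\bar x,\bar z)$, and let $j$ attain the minimum in $h(x,z)$. Then $z$ minimizes $(z-\bar z)^2/(2\mu)-4\Lambda(j+1)\min\{|z|,4\}$, so $|z|\ge\min\{4\Lambda\mu,4\}$. If $j<J$ and $\mu>\sigma_j/\Lambda$, then \eqref{eq:Fj} gives
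\[
h^{j+1}(x,z)-h^j(x,z)\le(3+8-16)\Lambda\sigma_j<0,
\]
a contradiction. So it suffices to minimize separately for each piece of $\chi$ and each $j$ with $\mu\le\sigma_j/\Lambda$ or $j=J$, and to keep the best result.

Each of these problems splits into an explicit problem in $z$ and a problem in $x$. In the latter, use the first form of \eqref{eq:huber} when $c_i<0$ and the second when $c_i>0$. By \eqref{eq:Fj}, the proximal term absorbs the concave quadratics $c_i\hat g_i^2/(2\sigma_{ij})$. What remains is a convex quadratic program, which is solvable exactly in polynomial time \cite{KTK}. So Assumption~\ref{asm:eff} holds.

\emph{Decoding.} Let $x$ be a $(\delta,\epsilon)$-KKT point, with $v=(x',z')$. Since $|z'|\le\delta$ and $j\delta\le\sigma_j/2$, for $j\ge1$ we have
\[
h^j(v)-h^0(v)\ge-\Lambda\sigma_j+8\Lambda(\sigma_j-\delta)-4\Lambda j\delta\ge\Lambda\sigma_j>0.
\]
Thus $h=\chi+h^0$ near $v$. A limiting subgradient of a finite minimum is a subgradient of an active piece. So $\|\nabla F_0(x')+\zeta\|\le\epsilon$ for a subgradient $\zeta$ of an active piece of $\chi$, possibly the zero piece. By \eqref{eq:tol}, Proposition~\ref{prop:main} applies at $x'$, with the force given by $\zeta$.

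Suppose that this piece belongs to a register. Its value is at most $0$, so $3\rho\le t\le(8N+5)\rho$. The register is thus stalled, say at $t=(8i+v_0)\rho$. The piece is minimal, so $b$ is nearest to $t/\rho$. Either $b=8i+2$, $v_0\ge0$ and $\phi=-1/100$, or $b=8i-2$, $v_0\le0$ and $\phi=1/100$. Both contradict \eqref{eq:stall}.

Hence the zero piece is active. A stalled register would make $\chi$ negative, so there is none. By Proposition~\ref{prop:main}, a register of energy $1$ holds a string containing a solution. Its variables are not rescaled and $\|x-x'\|\le1/2$, so the signs of $x$ reveal that string. Remark~\ref{rem:count} completes the proof.
\end{proof}

Taking the convex hull in Definition~\ref{def:sol} changes the answer.

\begin{theorem}\label{thm:hull}
Consider finding a $(\delta,\epsilon)$-stationary point under Assumption~\ref{asm:eff}.
\begin{itemize}
\item[1.] For every family, the exponent with respect to $1/(\delta\epsilon)+1/\epsilon^2$ is at most $\apls$. If the inner maps are affine, the term $1/\epsilon^2$ can be dropped.
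\item[2.] For the family with $g$ affine and $h(y)=\sum_ic_i|y_i|$, where the $c_i$ are rationals of either sign, the exponent with respect to $1/(\delta\epsilon)$ equals $\acls$.
\item[3.] There is a family with $m=1$, $h(y)=y$ and $g$ piecewise quadratic whose exponent with respect to $1/\epsilon^2$ is at least $\acls$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part 1.} Keep $F$, $q$ and $H$ from \eqref{eq:upper}. Let $\varrho=\min\{\delta,\epsilon\}/(2L^2)$, or $\varrho=\delta/(2L)$ if $g$ is affine. For $\|y-x\|\le\varrho$ we have $\lambda(y)\in\mathcal D(x)$ and $\|q(y)-\nabla g(x)^\top\lambda(y)\|\le\epsilon/2$. So $x$ is stationary if a convex combination of such vectors $q(y)$ has norm at most $\epsilon/2$.

Following \cite{DDLPY}, we search for a descent direction by cutting planes. Run the ellipsoid method \cite{GLS} in the unit ball, cutting off any center outside it. At a center $u$ in the ball, return $x-\varrho u$ if this lowers $F$ by at least $\varrho\epsilon/8$. Otherwise $t\mapsto F(x-tu)$ has mean slope greater than $-\epsilon/8$ on $[0,\varrho]$. Bisection finds a subinterval of length at most $\epsilon/(4H)$ with the same property. By \eqref{eq:upper}, the point $y$ at its left end has $\langle q(y),u\rangle<\epsilon/4$. Accept $x$ if $q(y)=0$, and otherwise cut with $\langle q(y),\cdot\rangle\ge\epsilon/4$.

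If the convex hull of the collected vectors is farther than $\epsilon/2$ from $0$, some unit vector $u^*$ has $\langle q(y),u^*\rangle>\epsilon/2$ for all of them. The ball of radius $\epsilon/(8L^2)$ around $\frac34u^*$ then survives every cut. This is impossible after $\poly(s)$ cuts, at which point we accept $x$. Now apply Lemma~\ref{lem:descent} with $\varsigma=\varrho\epsilon/8$.

\emph{Part 2.} Part 1 reduces the problem to a ladder of height $\poly(s)/(\delta\epsilon)$. Lemma~\ref{lem:ppad} with a small $\varsigma$ reduces it to \EOL. Indeed, that lemma gives $\lambda_i\in\Sign_{\delta/m}(g_i(x))$ with $\|\sum_ic_i\lambda_i\nabla g_i\|\le\epsilon$. Then $(c_i\lambda_i)_i\in\conv\partial h(v)$, where $v$ is $g(x)$ with its entries of magnitude at most $\delta/m$ set to zero. A solution of either problem suffices, so the exponent is at most $\acls$.

Conversely, take a ladder and an \EOL{} instance. Apply Theorem~\ref{thm:minmax} to the latter and form $\F^+$. Choose the largest permitted pair with
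\begin{equation}\label{eq:choice}
\delta,\epsilon\le1/U,\qquad\delta\epsilon\le1/(TU^3),
\end{equation}
and let $r(E)=\max\{E,U\delta\}$. Then \eqref{eq:tol} holds and $\tau r_i\ge\delta$. Take $g=(\hat g_i)_i$ and the weights $c_i$ of \eqref{eq:scaled}. Every element of $\conv\mathcal D(x)$ has the form $(c_i\lambda_i)_i$ with $\lambda_i\in\Sign_\delta(\hat g_i(x))$. So Proposition~\ref{prop:plus} applies at every $(\delta,\epsilon)$-stationary point, and Remark~\ref{rem:count} gives the lower bound.

\emph{Part 3.} Form $\F^+$, and let $r(E)$ be the least power of two that is at least $\sqrt E$. Choose the largest permitted $\epsilon$ with $\epsilon^2\le1/(4TU^3)$, so that \eqref{eq:tol} holds. Take $g=\sum_ic_i\mathsf H_{\tau r_i}(\hat g_i)$. As in \eqref{eq:Fj}, its gradient is $U^6$-Lipschitz. Stationarity means $\|\nabla g(x)\|\le\epsilon$, so Proposition~\ref{prop:plus} and Remark~\ref{rem:count} apply.
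\end{proof}

\section{Difference of Two $\ell_1$ Norms}
We turn to \eqref{eq:p2}, and write $f_i=h_i\circ g_i$.

\begin{assumption}\label{asm:dc}
We have $h_1=h_2=\|\cdot\|_1$. The maps $g_1,g_2$ are affine with rational data and are $L$-Lipschitz, and $f(0)-\inf f\le L$. Size is measured as in Assumption~\ref{asm:eff}.
\end{assumption}

Under this assumption, both prox-linear subproblems of \cite{YLY} are convex quadratic programs.

\subsection{Targeted solution}
\begin{definition}[\cite{SS,YLY}]
A point $x$ is nearly $\epsilon$-critical if some $x',x''$ within distance $\epsilon$ of $x$ have subgradients $\xi_1\in\partial f_1(x')$ and $\xi_2\in\partial f_2(x'')$ with $\|\xi_1-\xi_2\|\le\epsilon$.
\end{definition}

\subsection{Hard instance and complexity analysis}
\begin{theorem}\label{thm:dc}
Under Assumption~\ref{asm:dc}, finding a nearly $\epsilon$-critical point has exponent exactly $\acls$ with respect to $1/\epsilon^2$.
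\end{theorem}
\begin{proof}
Given $x$, choose $\xi_1\in\partial f_1(x)$ and let $x''$ minimize $f_2-\langle\xi_1,\cdot\rangle+\frac12\|\cdot-x\|^2$. Then $\xi_1+x-x''\in\partial f_2(x'')$ and $f(x'')\le f(x)-\frac12\|x''-x\|^2$. So either $x$ is nearly $\epsilon$-critical or $f$ drops by at least $\epsilon^2/2$. Lemma~\ref{lem:descent} gives a ladder of height $\poly(s)/\epsilon^2$, and Lemma~\ref{lem:ppad} gives an \EOL{} instance. A solution of either suffices, which proves the upper bound.

For the lower bound, use the function $\sum_ic_i|\hat g_i|$ from part 2 of Theorem~\ref{thm:hull}. This time let $\delta=U^2\epsilon$, and let $\epsilon$ be the largest power of two for which \eqref{eq:choice} holds. Then $1/\epsilon^2\le TU^{O(1)}$. Let $g_2$ list the functions $c_i\hat g_i$ with $c_i>0$, and let $g_1$ list those with $c_i<0$, padded with zeros to equal length.

By \eqref{eq:scaled}, each $\hat g_i$ changes by at most $\delta$ over a distance $\epsilon$. So at a nearly $\epsilon$-critical point, $\xi_2-\xi_1=\sum_ic_i\lambda_i\nabla\hat g_i$ with $\lambda_i\in\Sign_\delta(\hat g_i(x))$. Proposition~\ref{prop:plus} and Remark~\ref{rem:count} finish the proof.
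\end{proof}

\begin{remark}\label{rem:bounded}
In \cite{YLY} the inner maps are bounded on $\R^d$, and in the first setting $h$ is bounded below. Our upper bounds need neither condition, and our hard inner maps are unbounded. All solutions of the hard instances lie in $[-2,2]^d$. One can enforce both conditions by composing the inner maps with a smooth coordinatewise cutoff that is the identity on $[-3,3]^d$, and by capping the separable outer functions of Theorem~\ref{thm:hull} beyond a neighborhood of the resulting range. The lower bounds then hold for algorithms whose output lies in $[-2,2]^d$. For the truncated instances we claim nothing about outputs outside this box.
\end{remark}

\end{document}
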